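# Likelihood-Free Hypothesis Testing with Differential Privacy: The Optimal Trade-off between Simulations and Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In likelihood-free hypothesis testing, two distributions are known only through $n$ simulated samples each, and one must decide which of them produced $m$ observations. We determine, up to constant factors, which pairs $(n,m)$ suffice when the decision must be differentially private. The answer is tight simultaneously in the alphabet size, the separation, the error probability, and two separate privacy budgets, one for the observations and one for the simulations. It contains a regime that cannot occur when the budgets are equal. On an alphabet of size $k$, at constant accuracy and with $\sqrt k\lesssim n\le k^{2/3}$ public simulations, the required number of observations has order $k^2/n^2+k^3/(\epsilon n^4)$. We also obtain the optimal sample complexity of private closeness testing with unequal sample sizes and budgets. Finally, we give the optimal trade-off for smooth densities and, with public simulations, for the Gaussian sequence model.

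## 1 Introduction

Many scientific models are simulators: we can draw data from them, but we cannot evaluate their likelihoods. Inference then proceeds by comparing simulated data with observed data. Both kinds of data are costly, so it matters how far one can substitute for the other.

The simplest version of this question is *likelihood-free hypothesis testing* (LFHT). We receive $n$ samples from each of two unknown distributions $P$ and $Q$, together with $m$ observations from one of them, and we must say which. Gerber and Polyanskiy [1] characterized the feasible pairs $(n,m)$, and Gerber, Han and Polyanskiy [2] treated small error probabilities.

In genetics or epidemiology, the observations describe people, and the decision should protect them. The cost of differential privacy is understood when $P$ and $Q$ are known [3]. To our knowledge, it has been open when they are available only through samples. The difficulty is greatest when simulations are scarce. An optimal test must then use the sensitive observations both to measure a discrepancy and to learn which symbols are frequent enough to obscure it.

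We show that this second use has an unavoidable privacy cost of its own, and we determine that cost. Our contributions are as follows.

1. We give a private test for arbitrary discrete distributions. It also selects among $T$ simulators, with logarithmic dependence on $T$ (Theorem 4.2).
2. We prove a matching lower bound for LFHT, with no logarithmic gaps (Theorem 4.3). The two bounds also settle private closeness testing with unequal sample sizes and budgets (Corollary 4.4).
3. We determine the trade-off for bounded discrete distributions and Hölder densities and, with public simulations, for Gaussian sequences (Theorem 4.5). The last two models have the same trade-off without privacy, but different trade-offs with it.

## 2 Background

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. Constants are absolute, except in Theorem 4.5, where they may depend on the fixed parameters of the class. We write $n\wedge m=\min\{n,m\}$.

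### 2.1 Likelihood-free hypothesis testing

Let $P,Q,R$ be distributions on $[k]$, $k\ge2$, with mass functions $p,q,r$. In LFHT we are promised that $\mathrm{TV}(P,Q)\ge\alpha$ and $R\in\{P,Q\}$. Given independent samples from $P^n$, $Q^n$ and $R^m$, we must identify $R$ with error probability at most $\beta$.

In *closeness testing* we receive only the samples from $P^n$ and $R^m$. We must distinguish $P=R$ from $\mathrm{TV}(P,R)\ge\alpha$. Any closeness tester also solves LFHT.

### 2.2 Differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) in one part of its input if
$$\mathbb P[\mathcal M(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in E]+\delta$$
for every event $E$ and all inputs $S,S'$ that differ in one entry of that part. We write $\epsilon$-DP when $\delta=0$. The *sensitivity* of a statistic is its largest change under such a replacement. Adding Laplace noise $\mathrm{Lap}(b)$ to a statistic of sensitivity at most $\epsilon b$ is $\epsilon$-DP [4].

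### 2.3 AboveThreshold

AboveThreshold perturbs a threshold once by $\mathrm{Lap}(2b)$ and perturbs each of a sequence of statistics by independent $\mathrm{Lap}(4b)$ noise. It reports the first index at which the noisy threshold is crossed. If every statistic has sensitivity at most $\epsilon b$, the procedure is $\epsilon$-DP, regardless of the length of the sequence [4, Theorem 3.23].

## 3 Problem formulation

There are $T\ge2$ simulators $P_1,\dots,P_T$, and we have $n$ samples from each. We also have $m$ observations from $R=P_{t^*}$, for an unknown $t^*$. We require two properties.

1. *Accuracy.* With probability at least $1-\beta$, the output is an index $t$ with $\mathrm{TV}(P_t,R)<\alpha$.
2. *Privacy.* The algorithm is $\epsilon$-DP in the observations and $\epsilon'$-DP in the simulations, where $\epsilon,\epsilon'\in(0,\infty]$.

For $T=2$, such an algorithm solves LFHT. Public simulations correspond to $\epsilon'=\infty$. A finite $\epsilon'$ covers reference samples that are themselves sensitive.

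Throughout, $\alpha$ and $\beta$ are below a sufficiently small constant, and
$$L=\log(T/\beta),\qquad \gamma(t)=\min\Big\{\alpha,\ \alpha^2\sqrt{t/k},\ \alpha^2t/k\Big\},\qquad\gamma=\gamma(n).$$
For LFHT and closeness testing we set $T=2$. One can think of $\gamma$ as the advantage of a classifier trained on $n$ simulations. Our results concern the following conditions:
$$n\ge C\,\frac{\sqrt{kL}+L}{\alpha^2},\tag{a}$$
$$m\ge C\left(\frac{L}{\gamma^2}+\frac{L}{\epsilon\gamma}+\frac{L^2}{\epsilon n\gamma^3}\right),\tag{b}$$
$$n\ge C\,\frac{L}{\epsilon'\,\gamma(n\wedge m)}.\tag{c}$$

## 4 Private likelihood-free testing

The algorithm rests on a statistic that separates the hypotheses and has small sensitivity.

**Lemma 4.1.** *Suppose that (a)–(c) hold with a sufficiently large $C$. There is a statistic $\rho$ of the samples from $P,Q,R$, using auxiliary randomness independent of the data, with the following properties.*

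1. *If $R=P$, then $\rho\le1$ with probability at least $1-e^{-4L}$, for every $Q$.*
2. *If $R=Q$ and $\mathrm{TV}(P,Q)\ge\alpha$, then $\rho\ge3$ with probability at least $1-e^{-4L}$.*
3. *For every value of the auxiliary randomness, $\rho$ has sensitivity at most $\epsilon/(32L)$ in the observations and $\epsilon'/(32L)$ in the simulations.*

*When $m\ge n$, the statistic does not use the sample from $Q$.*

The proof is in Supplementary Section B. We define $\rho$ assuming $6n$ simulations per simulator and $6m$ observations. This affects only constants, since $\gamma(t)\le\gamma(ct)\le c\gamma(t)$ for $c\ge1$.

A *count vector at rate $t$* from $P$ is the histogram of $\mathrm{Poi}(t)$ unused points. Its coordinates are independent $\mathrm{Poi}(tp_j)$ variables. The Poisson sizes are the auxiliary randomness, and we set $\rho=0$ if they exceed the available data. Let $\kappa$ be a large constant, and put
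$$\psi(x,y)=\operatorname{sign}(xy)\min\{|x|,|y|\}=\tfrac12\big(|x+y|-|x-y|\big).$$

**Case I: $m<n$.** Put $B=\lfloor n/m\rfloor$ and $a=n\gamma(m)/(2m\gamma)$. Draw $X,Y$ at rate $n$ from $P,Q$, respectively. Draw $X^1,\dots,X^B$ at rate $m$ from $P$, and $Z$ at rate $m$ from $R$. Set
$$S_1=\frac1B\sum_{i=1}^B\sum_{j=1}^k\psi\big(X_j-Y_j,\ a(X_j^i-Z_j)\big),\qquad\rho=\frac{400S_1}{am\gamma}.$$

**Case II: $m\ge n$ and $n\gamma^2\ge\kappa L$.** Put $B=\lfloor m/n\rfloor$. At rate $n$, draw $X,\tilde X$ from $P$ and $Z^1,\tilde Z^1,\dots,Z^B,\tilde Z^B$ from $R$. Set
$$S_2=\frac1B\sum_{i=1}^B\sum_{j=1}^k\psi\big(X_j-Z_j^i,\ \tilde X_j-\tilde Z_j^i\big),\qquad\rho=\frac{400S_2}{n\gamma}.$$

**Case III: $m\ge n$ and $n\gamma^2<\kappa L$.** Use the count vectors of Case II, and draw one more, $N$, at rate $m$ from $R$. Put
$$u=\frac{\gamma^2}{\kappa L},\qquad w_j=\frac{mu}{mu+N_j},\qquad I_j=\mathbb 1[X_j>0]-\frac1B\sum_{i=1}^B\mathbb 1[Z_j^i>0].$$
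Define $\tilde I_j$ in the same way from $\tilde X$ and the $\tilde Z^i$. Set
$$S_3=\sum_{j=1}^kw_jI_j\tilde I_j,\qquad\rho=400\max\Big\{\frac{S_2}{n\alpha^2},\ \frac{S_3}{n\gamma}\Big\}.$$

The weights discount symbols of probability above $u$. A non-private test could discount everything above $1/m$. We choose $u$ as large as accuracy permits, so that one observation changes a weight by at most $1/(mu)$.

> **Algorithm 1: Private selection of a simulator**
>
> 1. For each pair $t\ne t'$, compute $\rho_{t,t'}$ from Lemma 4.1 with $P=P_t$ and $Q=P_{t'}$.
> 2. Set $\rho_t=\max_{t'\ne t}\rho_{t,t'}$ and $b=1/(32L)$. Draw $\xi_0\sim\mathrm{Lap}(2b)$.
> 3. For $t=1,\dots,T$, draw $\xi_t\sim\mathrm{Lap}(4b)$. If $\rho_t+\xi_t\le2+\xi_0$, output $t$ and stop.
> 4. If no index was accepted, output $1$.

**Theorem 4.2 (Privacy and accuracy).** *If (a)–(c) hold with a sufficiently large absolute constant $C$, then Algorithm 1 meets both requirements of Section 3.*

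The proof is in Supplementary Section A.

### 4.1 Optimality

**Theorem 4.3 (Lower bound).** *If an algorithm solves LFHT on $[k]$ and is $\epsilon$-DP in the observations and $\epsilon'$-DP in the simulations, then (a)–(c) hold with a sufficiently small absolute constant $C>0$. The same holds under $(\epsilon,\delta)$-DP and $(\epsilon',\delta')$-DP when $\delta\le\epsilon\beta$ and $\delta'\le\epsilon'\beta$.*

The proof is in Supplementary Section C.

Here is the intuition for the last term of (b). With few simulations, the evidence against the wrong simulator can consist of about $n\gamma$ excess collisions among its own samples. Frequent symbols of mass $u\asymp\gamma^2/L$ create enough additional collisions to hide this excess. Only the observations reveal which collisions fall on frequent symbols, and changing about $mu$ observations reverses that information for one symbol. Thus $n\gamma\cdot mu$ changes erase the evidence, and privacy requires this number to be at least of order $L/\epsilon$.

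**Corollary 4.4 (Closeness testing).** *Consider closeness testing with sample sizes $n\le m$ and respective budgets $\epsilon'$ and $\epsilon$. Conditions (a)–(c) are necessary and sufficient, up to the value of $C$.*

### 4.2 Bounded, smooth and Gaussian classes

Fix $A>1$, $s>0$ and $d\ge1$. We consider three further classes.

- *Bounded distributions* are mass functions on $[k]$ with all entries at most $A/k$.
- *Hölder densities* are densities on $[0,1]^d$ whose derivatives of orders $0,\dots,\ell=\lceil s\rceil-1$ are bounded by $A$, with those of order $\ell$ being $(s-\ell)$-Hölder with constant $A$. Here set $k=\alpha^{-d/s}$.
- *Gaussian sequences* are the laws $\bigotimes_{j\ge1}\mathcal N(\theta_j,1)$ with $\sum_jj^{2s}\theta_j^2\le A$. Here set $k=\alpha^{-1/s}$.

**Theorem 4.5.** *For bounded distributions and Hölder densities, the necessary and sufficient conditions for private LFHT are, up to the value of $C$, conditions (a), (c) and*
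$$m\ge C\left(\frac L{\alpha^2}+\frac{kL}{n\alpha^4}+\frac{L}{\epsilon\gamma}\right).\tag{b'}$$
*For Gaussian sequences with public simulations, they are (a) and (b'), with $\gamma$ replaced by $\gamma_G=\min\{\alpha,\alpha^2\sqrt{n/k}\}$.*

The proof is in Supplementary Section D.

## 5 Related Work

The non-private terms in our bounds are due to [1, 2] for LFHT and to [5, 6, 7] for closeness testing. At constant $\beta$, generic privatization multiplies the number of observations by $O(1+1/\epsilon)$; see [8]. With public simulations and $n\gamma^2\gtrsim L$, adding noise to the classifier test of [2] already attains our upper bound. With known distributions, private testing and selection are treated in [3, 9].

The closest private results concern closeness testing. Acharya, Sun and Zhang [10] and Zhang [11] determine its complexity for equal sizes, equal budgets and constant error probability. Aliakbarpour et al. [12] allow unequal sizes under a common budget. Canonne and Sun [13] introduce unequal budgets and give upper bounds. To our knowledge, the full characterization and the last term of (b) are new.

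We use several existing techniques. The statistic $S_2$ is a variant of the $\ell_1$ statistic of [7], whose small sensitivity is used in [11]. Our treatment of rare sign errors follows [2], and our weights are a smooth form of the normalization in [5, 6]. The lower bounds combine the coupling method of [10], the sign perturbations of [14], and mixtures of heavy and light symbols as in [1, 6]. Applying AboveThreshold to distances between simulated and sensitive data is due to Park, Vinaroz and Jitkrittum [15].

## 6 Examples

### 6.1 Public simulations at constant accuracy

For constant $\alpha,\beta$, the optimal number of observations has the following order.

| Simulations | Without privacy | With $\epsilon$-DP |
|---|---|---|
| $\sqrt k\lesssim n\le k^{2/3}$ | $k^2/n^2$ | $k^2/n^2+k^3/(\epsilon n^4)$ |
| $k^{2/3}\le n\le k$ | $k^2/n^2$ | $k^2/n^2+k/(\epsilon n)$ |
| $n\ge k$ | $1$ | $1+1/\epsilon$ |

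The relative cost of privacy is not monotone in $n$. The generic factor $1/\epsilon$ is necessary at both ends of the range. At $n=k^{2/3}$, privacy costs only a constant factor for all $\epsilon\ge k^{-1/3}$.

### 6.2 Closeness testing at high confidence

For $n=m$ and $\epsilon=\epsilon'$, the conditions reduce to $n\gamma^2\gtrsim L$ and $n\gamma\gtrsim L/\epsilon$. The optimal sample size therefore has order
$$\frac{\sqrt{kL}+L}{\alpha^2}+\frac{k^{2/3}L^{1/3}}{\alpha^{4/3}}+\frac{\sqrt{kL}}{\alpha\sqrt\epsilon}+\frac{k^{1/3}L^{2/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac{L}{\alpha\epsilon}.$$

### 6.3 Densities and Gaussian sequences

Take $d=1$, $s<1/4$, constant $\beta$, and $n\asymp\sqrt k/\alpha^2$ public simulations. The two models have the same non-private requirements. The privacy term is $\sqrt k/\epsilon$ for densities and $k^{1/4}/(\alpha\epsilon)$ for Gaussian sequences. Their ratio grows polynomially in $1/\alpha$.

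## 7 Summary and Discussion

We have characterized private likelihood-free testing, including the cost of learning from sensitive data which symbols to discount.

For $T$ simulators and $k\ge3$, Theorem 4.2 is optimal whenever $\log T\lesssim\log(1/\beta)$. To see this, pad an LFHT instance on $[k-1]$ with point masses at $k$. We do not determine the optimal dependence on larger $T$. Misspecified simulators and private simulations in the Gaussian model are also outside our results.

# Supplementary

## A Proof of Theorem 4.2 and Corollary 4.4

Fix the auxiliary randomness. Each $\rho_t$ has sensitivity at most $\epsilon b$ in the observations and $\epsilon'b$ in the simulations. Section 2.3, applied to the statistics $-\rho_t$, gives both privacy guarantees.

By Lemma 4.1, except with probability $2Te^{-4L}$, we have $\rho_{t^*}\le1$ and $\rho_t\ge\rho_{t,t^*}\ge3$ for every $t$ with $\mathrm{TV}(P_t,R)\ge\alpha$. Except with probability $(T+1)e^{-4L}$, all noise variables have magnitude below $1/2$. On these events, $t^*$ is accepted if it is reached, and no inaccurate index is accepted. The total failure probability is at most $4T(\beta/T)^4\le\beta$.

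For the corollary, $\rho$ does not use the sample from $Q$, so Lemma 4.1 applies with $Q=R$. Declare $P=R$ when $\rho+\mathrm{Lap}(b)\le2$. This test has both privacy guarantees and errs with probability at most $e^{-4L}+e^{-32L}\le\beta$. Necessity follows from Theorem 4.3, because a closeness tester solves LFHT. ∎

## B Proof of Lemma 4.1

Call an event *likely* if it fails with probability at most $e^{-8L}$. Each case uses fewer than ten such events, so they hold together with probability at least $1-e^{-4L}$. We choose $\kappa$ large first, and then $C\ge\kappa$ large.

The total rate is at most $3n$ for each simulator and $3m$ for the observations. Since $n,m\ge CL$, it is likely that the data suffice. We may therefore analyze independent Poisson counts.

### B.1 Concentration

Let $F$ be a function of independent variables $N_i\sim\mathrm{Poi}(\lambda_i)$ that is $c_i$-Lipschitz in $N_i$, where $c_i\le1$. Put $v=\sum_i\lambda_ic_i^2$. Then
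$$\mathbb Ee^{t(F-\mathbb EF)}\le e^{2t^2v}\qquad(|t|\le1).\tag{1}$$
Indeed, reveal the variables one at a time. Symmetrization with an independent copy $N_i'$ bounds the conditional moment generating function of the $i$th martingale increment by
$$\mathbb E\cosh\big(tc_i(N_i-N_i'))=e^{2\lambda_i(\cosh(tc_i)-1)}\le e^{2\lambda_it^2c_i^2}.$$
Consequently, it is likely that $|F-\mathbb EF|\lesssim\sqrt{vL}+L$.

We also use the sub-Gaussian norm $\|W\|_{sg}=\inf\{t>0:\mathbb Ee^{W^2/t^2}\le2\}$. For independent $W_j$, it is likely that
$$\Big|\sum_j(W_j-\mathbb EW_j)\Big|\lesssim\Big(L\sum_j\|W_j\|_{sg}^2\Big)^{1/2}\tag{2}$$
[16, Section 2.6]. Directly from the definition, $\mathbb P(E)\le e^{-H}$ implies $\|\mathbb 1_E\|_{sg}\le H^{-1/2}$.

### B.2 The expected signal

Let $U$ be the difference of independent $\mathrm{Poi}(x)$ and $\mathrm{Poi}(y)$ variables, where $x\ge y$. Write $\mu_U=x-y$, $\sigma_U^2=x+y$ and
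$$d_U(t)=\mathbb P(U>t)-\mathbb P(U<-t),\qquad t\ge0.$$
For every positive integer $i$, a termwise comparison of the Poisson series gives $\mathbb P(U=i)\ge\mathbb P(U=-i)$. Thus $d_U$ is nonnegative and nonincreasing. Also,
$$\int_0^\infty d_U(t)\,dt=\mu_U,\qquad\int_0^\infty3t^2d_U(t)\,dt=\mathbb EU^3=\mu_U(1+3\sigma_U^2+\mu_U^2).$$
By Markov's inequality, at least half of the first integral comes from $[0,K_U]$, where $K_U=2(1+\sigma_U+\mu_U)$.

Let $V$ be an independent variable of the same kind, and let $a>0$. Chebyshev's inequality for two nonincreasing functions, applied on $[0,K_U+aK_V]$, gives
$$\mathbb E\psi(U,aV)=\int_0^\infty d_U(t)d_V(t/a)\,dt\ge\frac{a\mu_U\mu_V}{4(K_U+aK_V)}.\tag{3}$$

Now let $U_j$ and $V_j$ be differences of counts from $p$ and $q$, at rates $n$ and $n'$ respectively. Since $\psi(-x,-y)=\psi(x,y)$, inequality (3) applies, with absolute means, for either sign of $p_j-q_j$. In particular, every $\mathbb E\psi(U_j,aV_j)$ is nonnegative.

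Suppose that $\sum_{j\in J}|p_j-q_j|\ge\alpha$. Sum (3) over $J$, apply Cauchy–Schwarz, and use $\sum_{j\in J}\sigma_{U_j}\le\sqrt{2n|J|}$ and its analogue for $V_j$. The resulting bound increases with $\sum_{j\in J}|p_j-q_j|$, so
$$\sum_j\mathbb E\psi(U_j,aV_j)\ge\frac{ann'\alpha^2}{8\,[F_J(n)+aF_J(n')]},\qquad F_J(t)=|J|+\sqrt{2t|J|}+t\alpha.\tag{4}$$
For $J=[k]$, we have $F_J(t)\le4\alpha^2t/\gamma(t)$.

### B.3 Case I

Note that $a\le n/(2m)\le B$. Put $U=X-Y$ and $V=X^1-Z$. Given $U$, inequality (1) applies to $S_1/a$ with $v\le2m$. It is therefore likely that $S_1$ is within $O(a\sqrt{mL}+aL)$ of
$$G=\sum_jG_j(U_j),\qquad G_j(x)=\mathbb E\psi(x,aV_j).$$
If $R=P$, each $V_j$ is symmetric, and $G=0$.

Suppose that $R=Q$ and $\mathrm{TV}(P,Q)\ge\alpha$. By (4) and the choice of $a$, we have $\mathbb EG\ge am\gamma/48$.

To bound the fluctuations of $G$, fix $j$. If $p_j=q_j$, then $G_j=0$. Otherwise assume $p_j>q_j$ by symmetry, and drop the index from $U_j$ and $V_j$. For every $x$,
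$$|G_j(x)|\le\int_0^\infty d_V(t/a)\,dt=a\mu_V.$$
For $x\ge a\mu_V$, the function $\psi(x,\cdot)$ is 1-Lipschitz and fixes $a\mu_V$, so $|G_j(x)-a\mu_V|\le a\sigma_V$.

We have $a\mu_V\le\mu_U/2$. Inequality (1) with $t=-\mu_U/(8\sigma_U^2)$ shows that $U<\mu_U/2$ has probability at most $\exp(-\mu_U^2/(32\sigma_U^2))$. Hence
$$\|G_j(U)-a\mu_V\|_{sg}\lesssim a\sigma_V+a\mu_V\frac{\sigma_U}{\mu_U}\le2a\sqrt{m(p_j+q_j)}.$$
By (2), it is likely that $|G-\mathbb EG|\lesssim a\sqrt{mL}$.

Since $m\gamma^2\ge CL$, the total deviation under either hypothesis is at most $am\gamma/400$. This proves properties 1 and 2.

Replacing a point changes two coordinates of one count vector. Thus $S_1$ has sensitivity at most $2a$ in the observations and $2\max\{1,a/B\}=2$ in the simulations. The corresponding bounds for $\rho$ are $800/(m\gamma)$ and $1600/(n\gamma(m))$. Conditions (b) and (c) give property 3.

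### B.4 Case II

Inequality (1) applies to $S_2$ with $v\le4n$. For any $g\in(0,1]$ with $ng^2\ge\kappa L$, it is therefore likely that
$$|S_2-\mathbb ES_2|\le ng/400.\tag{5}$$
If $R=P$, the mean is zero. If $\mathrm{TV}(P,R)\ge\alpha$, then (4), with $a=1$ and $n'=n$, gives $\mathbb ES_2\ge n\gamma/64$. Taking $g=\gamma$ proves properties 1 and 2.

The sensitivity of $S_2$ is at most $2/B\le4n/m$ in the observations and $2$ in the simulations. Property 3 follows from (b) and (c).

### B.5 Case III

By (a), both $n\alpha^2$ and $n^2\alpha^4/k$ are at least $\kappa L$. Since $n\gamma^2<\kappa L$, we must have $n<k$ and $\gamma=\alpha^2n/k<\alpha^2$. It follows that
$$k\gamma^2\ge C^2L,\qquad n\gamma\ge\kappa L,\qquad n\alpha^4=\frac{(k\gamma^2)^2}{n\gamma^2}\ge\kappa L.$$
Together with (b), these give $n<1/u\le\min\{k,m\}$. They also show that (5) applies with $g=\alpha^2$.

Jensen's inequality gives $\mathbb Ew_j\ge(1+r_j/u)^{-1}$. Since $mu\ge1$ and $mr_j\,\mathbb E(1+N_j)^{-1}\le1$, we also have $r_j\mathbb Ew_j\le u$.

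Put $x_j=1-e^{-np_j}$ and $z_j=1-e^{-nr_j}$. Then
$$M:=\mathbb ES_3=\sum_j(\mathbb Ew_j)(x_j-z_j)^2.$$
The summands of $S_3$ are independent and lie in $[-1,1]$. Using $\mathbb EI_j^2\le x_j+z_j$ and $z_j\le nr_j$, we obtain
$$\operatorname{Var}S_3\le\sum_j(\mathbb Ew_j)\big[8z_j^2+2(x_j-z_j)^2\big]\le8n^2u+2M.$$
By Bernstein's inequality, it is likely that
$$|S_3-M|\le M/10+O(n\sqrt{uL}+L)\le M/10+n\gamma/400.\tag{6}$$
The last step uses $n\sqrt{uL}=n\gamma/\sqrt\kappa$ and $L\le n\gamma/\kappa$. If $R=P$, both $S_2$ and $S_3$ have mean zero, so property 1 follows.

Suppose that $\mathrm{TV}(P,R)\ge\alpha$. Let $J=\{j:\max(p_j,r_j)>1/n\}$, so that $|J|\le2n$. If $\sum_{j\in J}|p_j-r_j|\ge\alpha$, then $F_J(n)\le5n$, and (4) gives $\mathbb ES_2\ge n\alpha^2/80$. By (5), $\rho\ge3$.

Otherwise, $\sum_{j\notin J}|p_j-r_j|\ge\alpha$. Outside $J$ we have $|x_j-z_j|\ge n|p_j-r_j|/e$, so Cauchy–Schwarz gives
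$$M\ge\frac{n^2}{e^2}\sum_{j\notin J}\frac{(p_j-r_j)^2}{1+r_j/u}\ge\frac{n^2\alpha^2}{e^2(k+1/u)}\ge\frac{n\gamma}{15}.$$
By (6), again $\rho\ge3$.

Finally, $S_3$ has sensitivity at most $2$ in the simulations and $2\max\{1/B,1/(mu)\}\le4/(mu)$ in the observations. After normalization, these bounds become
$$\frac{800}{n\gamma}\qquad\text{and}\qquad\frac{1600\kappa L}{mn\gamma^3}.$$
The normalized $S_2$ satisfies the sensitivity bounds of Case II, since $\alpha^2>\gamma$. Conditions (b) and (c) give property 3. ∎

## C Proof of Theorem 4.3

Write $\pi_t=\mathrm{Poi}(t)$. Bounds involving an infinite privacy budget are vacuous and can be skipped.

### C.1 Reduction to counts

We allow unnormalized vectors $p,q,r$ of total mass at least $1/2$. Draw independent Poisson count vectors $X,Y,Z$ from them at rates $16(n+L)$, $16(n+L)$ and $16(m+L)$.

From each count vector, extract a uniformly random subset of the original sample size, padding with a fixed symbol if necessary. Order each subset randomly and run the given test. Each sample needs padding with probability at most $e^{-L}\le\beta$. Without padding, it is an i.i.d. sample from the normalized vector.

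Adding one count changes the extracted sample in at most one position under a suitable coupling: the new point is omitted, replaces a padding symbol, or replaces a uniformly chosen point. The new test therefore keeps its privacy guarantees, with neighbors now at $\ell_1$ distance one.

From here on, $n$ and $m$ denote the new rates. Step 1 shows that both are $\gtrsim L/\alpha^2$. For small $\alpha$, they are then within constant factors of the original sizes. Put $\lambda=n/k$, $\mu=m/k$ and $\eta=32\alpha\le1/2$. Let $\phi(X,Y,Z)$ be the probability of answering "$R=P$".

### C.2 Tools

Let $\mathrm{Aff}(F_0,F_1)=\int\sqrt{dF_0\,dF_1}$. Affinity is multiplicative over products, and $1-\mathrm{TV}\ge\mathrm{Aff}^2/2$. If a test distinguishes two laws with errors at most $5\beta$, then
$$-\log\mathrm{Aff}(F_0,F_1)\gtrsim L.\tag{7}$$
For Poisson laws,
$$\mathrm{Aff}(\pi_x,\pi_y)=e^{-(\sqrt x-\sqrt y)^2/2},\qquad\mathrm{TV}(\pi_x,\pi_y)\le\min\{|x-y|,|\sqrt x-\sqrt y|\}.$$
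They can also be coupled at expected distance $|x-y|$.

**Lemma C.1.** *Split the input into $(W,V)$, and suppose that the test is $(\epsilon,\delta)$-DP in $V$, with $\delta\le\epsilon\beta$. Consider two input laws with $\mathbb E_0\phi\ge1/2$ and $\mathbb E_1\phi\le5\beta$. Let $F_0,F_1$ be their $W$-marginals, and put $K=\log(1+\chi^2(F_0\|F_1))$. Suppose that the conditional laws of $V$ given $W$ have couplings whose expected distance, averaged over $F_0$, is at most $D$. Then*
$$L\lesssim K+\epsilon D.$$
*If $W$ is the whole input, then $L\lesssim K$ without any privacy assumption.*

*Proof.* Let $V_0,V_1$ be the coupled variables, and define
$$g(W)=\mathbb E\big[\phi(W,V_0)\,\mathbb 1[\operatorname{dist}(V_0,V_1)\le4D]\ \big|\ W\big].$$
Markov's inequality gives $\mathbb E_{F_0}g\ge1/4$. Since $0\le g\le1$, Cauchy–Schwarz gives $\mathbb E_{F_1}g\ge e^{-K}/16$.

Because $\delta\le(e^\epsilon-1)\beta$, the function $\phi+\beta$ changes by a factor of at most $e^\epsilon$ between neighbors. Hence
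$$6\beta\ge\mathbb E_1(\phi+\beta)\ge e^{-4\epsilon D-K}/16.$$
For the last assertion, take $g=\phi$. ∎

For a signed measure $\nu$, put $\|\nu\|_{(c)}^2=\sum_x\nu(x)^2/\pi_c(x)$. Write $\pi_t^\pm=\pi_{t(1\pm\eta)}$ and $\bar\pi_t=(\pi_t^++\pi_t^-)/2$.

**Lemma C.2.** *If $0<t\le c\le1$, then*
$$\|\pi_t\|_{(c)},\ \|\pi_t^\pm\|_{(c)}\lesssim1,\qquad\|\pi_t^+-\pi_t^-\|_{(c)}\lesssim\frac{\eta t}{\sqrt c},\qquad\|\bar\pi_t-\pi_t\|_{(c)}\lesssim\frac{\eta^2t^2}{c}.$$

*Proof.* For every $c>0$, summing the exponential series gives
$$\langle\pi_x,\pi_y\rangle_{(c)}=e^{(x-c)(y-c)/c}.\tag{8}$$
Thus the $\pi_x$ have the same inner products as the vectors $v((x-c)/\sqrt c)$, where $v(z)=(z^i/\sqrt{i!})_{i\ge0}\in\ell_2$. All arguments that occur lie in $[-1,1]$. On this interval, $v$ and its first two derivatives have bounded norm. Taylor's theorem gives the claims. ∎

### C.3 The priors

Independently for each symbol $j$, declare it *heavy* with probability $h$, and in that case set $p_j=q_j=u$. Otherwise declare it *light*, draw a uniform sign $\sigma_j$, and set
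$$p_j=\frac{1+\eta\sigma_j}{k},\qquad q_j=\begin{cases}(1-\eta\sigma_j)/k&\text{in prior A},\\1/k&\text{in prior B}.\end{cases}$$
We use either $h=0$, or $h=1/(ku)$ with $2/k\le u\le1/n$. Both vectors always have mass at least $1/2$.

Suppose that at least $k/8$ light symbols have each sign, and that the heavy symbols have total mass at most $2$. Then $\|p\|_1\le4$. For a positive symbol $j$ and a negative symbol $j'$, the normalized distributions satisfy $P(j)-P(j')\ge\eta/(2k)$ and $Q(j)\le Q(j')$. Summing over disjoint pairs gives $\mathrm{TV}(P,Q)\ge\eta/32=\alpha$.

If $k,n\ge64L$, Chernoff bounds show that these conditions fail with probability at most $\beta$. The error of the test, averaged over the prior, is then at most $5\beta$.

A triple such as $(p,q,q)$ denotes the law of $(X,Y,Z)$ with those three sources, averaged over the prior. Under $(q,q,q)$, we may assume that $\mathbb E\phi\ge1/2$. If this fails, replace $\phi(X,Y,Z)$ by $1-\phi(Y,X,Z)$, which is an equally accurate and private test.

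### C.4 The bounds

**Step 1: a fixed pair.** Take prior B with $h=0$ and fixed signs that are as balanced as possible. Then $\|p-q\|_1=\eta$ and $\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\le\eta^2$.

The laws $(p,q,p)$ and $(p,q,q)$ differ only in the observations. The laws $(q,p,q)$ and $(p,q,q)$ differ only in the simulations. Apply (7), and Lemma C.1 with $K=0$, to each pair. This gives
$$n,m\gtrsim L/\alpha^2,\qquad m\gtrsim L/(\epsilon\alpha),\qquad n\gtrsim L/(\epsilon'\alpha).$$
If $k<64L$, then $\gamma(n)\asymp\gamma(m)\asymp\alpha$ and $n\gamma^2\gtrsim L$, so the theorem follows. Assume henceforth that $k\ge64L$. For small $\alpha$, we also have $n\ge64L$.

**Step 2: prior B without heavy symbols.** Compare $(q,p,q)$ with $(p,q,q)$. Their affinity is $\mathrm{Aff}(\bar\pi_\lambda,\pi_\lambda)^{2k}$. By (8),
$$1+\chi^2(\bar\pi_\lambda\|\pi_\lambda)=\cosh(\lambda\eta^2)\le e^{\lambda^2\eta^4/2}.$$
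Since $\mathrm{Aff}^2\ge(1+\chi^2)^{-1}$, inequality (7) gives $n^2\alpha^4/k\gtrsim L$. With Step 1, this proves (a).

Next compare $(q,q,q)$ with $(p,q,q)$, taking $W=(Y,Z)$ and $V=X$. For a 1-Lipschitz function $f$, put $F(t)=\mathbb Ef(N)$ with $N\sim\pi_t$, and let $\nabla$ be the forward difference. Then
$$F'(t)=\mathbb E\nabla f(N),\qquad F''(t)=\mathbb E\nabla^2f(N)=\mathbb E\Big[\nabla f(N)\,\frac{N-t}{t}\Big].$$
Thus $|F'|\le1$ and $|F''(t)|\le\min\{2,t^{-1/2}\}$. By Taylor's theorem and Kantorovich duality, $\pi_\lambda$ and $\bar\pi_\lambda$ can be coupled at expected distance
$$O\big(\min\{\lambda\eta,\ \lambda^{3/2}\eta^2,\ \lambda^2\eta^2\}\big)=O(\lambda\gamma).$$
Lemma C.1 with $K=0$ gives $\epsilon'n\gamma(n)\gtrsim L$.

**Step 3: prior A without heavy symbols.** Compare $(p,q,p)$ with $(p,q,q)$. Put $\nu_\pm=\pi_\lambda^\pm\otimes\pi_\lambda^\mp$ and $\bar\nu=(\nu_++\nu_-)/2$. The two laws at one symbol are $F\pm\Delta$, where
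$$F=\bar\nu\otimes\bar\pi_\mu,\qquad\Delta=\tfrac14(\nu_+-\nu_-)\otimes(\pi_\mu^+-\pi_\mu^-).$$
Their affinity is at least $1-x$, where $x=\sum\Delta^2/F$. It follows that
$$k\sum\Delta^2/F\gtrsim L.\tag{9}$$
Indeed, for $x\le1/2$ this follows from (7), and for $x>1/2$ it follows from $k\ge64L$.

Using $(y-z)^2/(2(y+z))\le(\sqrt y-\sqrt z)^2$ in each factor gives
$$\sum\Delta^2/F\le4\big(1-\mathrm{Aff}(\nu_+,\nu_-)\big)\big(1-\mathrm{Aff}(\pi_\mu^+,\pi_\mu^-)\big)\lesssim\lambda\mu\eta^4.$$
Hence $m\gtrsim kL/(n\alpha^4)$.

Under both laws, $(X_j,Y_j)$ has marginal $\bar\nu$. Given this pair, $Z_j$ is a mixture of $\pi_\mu^+$ and $\pi_\mu^-$, with the two weights interchanged between the laws. The expected absolute difference of the weights is $\mathrm{TV}(\nu_+,\nu_-)$. Coupling each symbol separately gives
$$D\le2k\mu\eta\,\mathrm{TV}(\nu_+,\nu_-)\lesssim m\eta\min\{1,\eta\sqrt\lambda,\eta\lambda\}\lesssim m\gamma.$$
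Lemma C.1 yields $\epsilon m\gamma\gtrsim L$.

Conditioning instead on $Z$, whose marginal is also the same under both laws, couples the simulations at expected distance
$$D\le4k\lambda\eta\,\mathrm{TV}(\pi_\mu^+,\pi_\mu^-)\lesssim n\gamma(m).$$
Hence $\epsilon'n\gamma(m)\gtrsim L$. With Step 2, this proves (c).

If $n\ge k/2$, then $L/\gamma^2\lesssim L/\alpha^2+kL/(n\alpha^4)$, and (a) gives $n\gamma^2\gtrsim L$. So (b) is proved in this case. Assume from now on that $n<k/2$, so that $\gamma=\alpha^2\lambda$.

**Step 4: the first term of (b).** If $m\ge k/2$, then $L/\gamma^2\lesssim k\lesssim m$ by Step 2.

If $m\le n$, repeat the comparison of Step 3 with $u=1/n$ and $h=\lambda$. Now $\Delta$ is multiplied by $1-h$, and $F\ge h\,\pi_1\otimes\pi_1\otimes\pi_{m/n}$. Write
$$\nu_+-\nu_-=(\pi_\lambda^+-\pi_\lambda^-)\otimes\pi_\lambda^--\pi_\lambda^-\otimes(\pi_\lambda^+-\pi_\lambda^-).$$
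Lemma C.2 and (9) give
$$L\lesssim\frac k\lambda\,(\eta\lambda)^2\,\frac{(\eta\mu)^2}{m/n}\asymp m\gamma^2.$$

If $n<m<k/2$, use prior B with $u=1/m$, and compare $(q,q,q)$ with $(p,q,q)$. At one symbol, the laws differ by
$$(1-h)(\bar\pi_\lambda-\pi_\lambda)\otimes\pi_\lambda\otimes\pi_\mu,$$
and both dominate $h\,\pi_{nu}\otimes\pi_{nu}\otimes\pi_1$. Taking $W$ to be the whole input, Lemma C.2 gives
$$K\lesssim\frac kh\Big(\frac{\eta^2\lambda^2}{nu}\Big)^2\asymp\frac{\gamma^2}{u}.\tag{10}$$
Lemma C.1 again yields $m\gamma^2\gtrsim L$.

**Step 5: the last term of (b).** Use prior B with any $u\in[2/k,1/n]$. Compare $(q,q,q)$ with $(p,q,q)$, now taking $W=(X,Y)$ and $V=Z$.

Let $f_0,f_1$ be the two laws of $(X_j,Y_j)$. They differ by $(1-h)(\bar\pi_\lambda-\pi_\lambda)\otimes\pi_\lambda$, and both dominate $H=h\,\pi_{nu}\otimes\pi_{nu}$. The calculation in (10), with the factor for $Z$ omitted, gives $K\lesssim\gamma^2/u$.

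Under either law, $Z_j\sim\pi_{mu}$ if $j$ is heavy and $Z_j\sim\pi_\mu$ if it is light. Given $(X_j,Y_j)$, the probability that $j$ is heavy is $H/f_0$ or $H/f_1$. Moreover,
$$\sum f_0\Big|\frac H{f_0}-\frac H{f_1}\Big|\le\sum|f_0-f_1|\le\|\bar\pi_\lambda-\pi_\lambda\|_{(1)}\lesssim\eta^2\lambda^2.$$
These three steps use $H\le f_1$, Cauchy–Schwarz, and Lemma C.2.

Couple the indicators of being heavy optimally. When they agree, use the same count $Z_j$. When they disagree, couple the counts at expected distance at most $mu$. This gives $D\lesssim k\eta^2\lambda^2mu\asymp n\gamma mu$. By Lemma C.1, for an absolute constant $C_1$,
$$L\le C_1\Big(\frac{\gamma^2}{u}+\epsilon n\gamma mu\Big).\tag{11}$$

Choose $u=C_2\gamma^2/L$, with a constant $C_2\ge2C_1$ large enough that $u\ge2/k$. This is possible because $k\gamma^2\gtrsim L$ by Step 2. If $u\le1/n$, then (11) gives $m\gtrsim L^2/(\epsilon n\gamma^3)$. If $u>1/n$, then $L/(n\gamma^2)<C_2$, and the same bound follows from $m\gtrsim L/(\epsilon\gamma)$. This completes (b). ∎

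## D Proof of Theorem 4.5

For each upper bound, Section A applies once we have a statistic with the three properties in Lemma 4.1.

### D.1 Bounded distributions

Steps 1–3 of Section C prove (a), (b') and (c). They use only distributions with entries at most $(1+\eta)/((1-\eta)k)$, which is at most $A/k$ for small $\alpha$.

For sufficiency, first suppose that $n\ge k$. Then (a) and (b') imply (b) up to a constant, so Lemma 4.1 applies.

If $n<k$, put $n'=n\wedge m$ and $B=\lfloor m/n'\rfloor$. Draw $X,Y$ at rate $n$ from $P,Q$. At rate $n'$, draw $\tilde X$ from $P$ and $Z^1,\dots,Z^B$ from $R$. Define
$$S_4=\sum_j\big(\mathbb 1[X_j>0]-\mathbb 1[Y_j>0]\big)\Big(\mathbb 1[\tilde X_j>0]-\frac1B\sum_i\mathbb 1[Z_j^i>0]\Big).$$
Its mean is zero if $R=P$. Under the separated alternative $R=Q$, the mean is at least
$$e^{-2A}nn'\|p-q\|_2^2\ge4e^{-2A}n'\gamma.$$
The summands are independent and lie in $[-1,1]$, and the total variance is at most $4A^2nn'/k$.

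Conditions (a) and (b') give $nn'\alpha^4/k\ge CL$. By Bernstein's inequality, it is likely that the deviation is at most $e^{-2A}n'\gamma$. Thus $\rho=e^{2A}S_4/(n'\gamma)$ has properties 1 and 2. Its sensitivities are $O(1/(m\gamma))$ and $O(1/(n'\gamma))$. Since $n'\gamma(n)=n\gamma(n')$, property 3 follows.

### D.2 Hölder densities

*Upper bound.* Divide $[0,1]^d$ into $K^d$ equal cubes, and divide each cube into $(\ell+1)^d$ equal cells. On each cube, $f=p-q$ is uniformly within $O(K^{-s})$ of a polynomial of degree at most $\ell$.

A polynomial of this degree that integrates to zero on every cell of a cube is zero. In one dimension, its antiderivative takes the same value at $\ell+2$ points, and the general case follows by tensor products. Equivalence of norms and rescaling therefore give constants $c_1,c_2>0$ with
$$\sum_{\text{cells }E}\Big|\int_Ef\Big|\ge c_1\|f\|_1-c_2K^{-s}.$$
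Take $K$ to be a sufficiently large multiple of $\alpha^{-1/s}$, rounded up. Replacing each point by its cell reduces the problem to bounded distributions on $\Theta(\alpha^{-d/s})$ symbols with separation $\Omega(\alpha)$.

*Lower bound.* Fix a smooth nonzero function $\zeta:[0,1]^d\to[0,1]$ that vanishes near the boundary, and put $\omega=\int\zeta$. Let $\eta$ be a large constant multiple of $\alpha$. Take $K=\lfloor c\eta^{-1/s}\rfloor$ for a small constant $c$, and use $k=K^d$ symbols. Let $\zeta_j$ be the rescaled copy of $\zeta$ on the $j$th cube.

To each vector $p$ in Steps 1–3, associate
$$f_p=1+\sum_j(kp_j-1)\zeta_j.$$
For small $c$ and $\alpha$, its normalization belongs to the Hölder class. On each cube, the difference of the normalized $f_p$ and $f_q$ is a constant plus a multiple of $\zeta_j$, with coefficient at least $\eta/2$ in magnitude. Since $\inf_t\int|\zeta-t|>0$, the two densities are $\alpha$-separated.

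A Poisson process with intensity $tf_p$ can be generated from independent counts $\mathrm{Poi}(t\omega p_j)$. Place the points counted at $j$ with density proportional to $\zeta_j$, and add an independent process with intensity $t(1-\sum_j\zeta_j)$. One extra count adds one point. As in Section C.1, a private test for densities thus gives a private test for counts, with rates changed by constant factors. Steps 1–3 apply.

### D.3 Gaussian sequences

*Upper bound.* Suppose that $\mathrm{TV}(P,Q)\ge\alpha$, and let $\vartheta=\theta_P-\theta_Q$. Pinsker's inequality gives $\|\vartheta\|\ge2\alpha$. The ellipsoid constraint lets us truncate to $O(k)$ coordinates while keeping $\|\vartheta\|\ge\alpha$.

Let $v$ be the unit vector along the difference of the two simulation means. That difference equals $\vartheta+\sqrt{2/n}\,g$ for a standard Gaussian vector $g$. It is likely that $|\langle g,\vartheta\rangle|\lesssim\sqrt L\|\vartheta\|$ and $\|g\|\lesssim\sqrt{k+L}$. By (a), on this event,
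$$\langle v,\vartheta\rangle\gtrsim\frac{\|\vartheta\|^2}{\|\vartheta\|+\sqrt{k/n}}\gtrsim\gamma_G.$$

Let $t$ be the mean of $\langle v,x\rangle$ over $n$ fresh simulations from $P$. It is likely that $|t-\langle v,\theta_P\rangle|\le1$. Then $f(x)=\operatorname{sign}(\langle v,x\rangle-t)$ satisfies $\mathbb E_Pf-\mathbb E_Qf\ge4c\gamma_G$ for a constant $c>0$.

Take the mean of $f$ on $n$ further simulations from $P$, subtract its mean on the observations, and divide by $c\gamma_G$. Conditions (a) and (b') give $(n\wedge m)\gamma_G^2\ge CL$, so Hoeffding's inequality proves properties 1 and 2. The sensitivity in the observations is $O(1/(m\gamma_G))$, which gives property 3 for $\epsilon'=\infty$.

*Lower bound.* We use fixed sample sizes and Hamming distance in Lemma C.1. Let $\eta$ be a large constant multiple of $\alpha$. The comparisons of Step 1, with means $0$ and $\eta e_1$, give $n,m\gtrsim L/\alpha^2$ and $m\gtrsim L/(\epsilon\alpha)$. These suffice when $k\lesssim L$.

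Otherwise, reduce $k$ to an integer that is a small constant fraction of its value, and draw $\theta\sim\mathcal N(0,\eta^2I_k/k)$. With probability at least $1-\beta$, we have $\eta/2\le\|\theta\|\le2\eta$. On this event, the means $\theta,-\theta,0$ lie in the ellipsoid and give pairwise $\alpha$-separated laws.

Compare the triples of means $(0,\theta,0)$ and $(\theta,0,0)$. Sample means are sufficient statistics. With $x=n\eta^2/k$, the affinity is
$$\mathrm{Aff}\big(\mathcal N(0,1),\mathcal N(0,1+x)\big)^{2k}\ge e^{-kx^2/8}.$$
Inequality (7) now gives (a).

Finally, compare $(\theta,-\theta,\theta)$ with $(\theta,-\theta,-\theta)$. Given the simulations, $\theta$ is Gaussian, and its conditional mean $\hat\theta$ satisfies
$$\mathbb E\|\hat\theta\|^2=\eta^2\frac{2x}{1+2x}\lesssim\gamma_G^2.$$
The two conditional laws of the observations are mixtures of $\mathcal N(\hat\theta+w,I)^m$ and $\mathcal N(-\hat\theta+w,I)^m$ over the same centered Gaussian $w$. By concavity of affinity and Jensen's inequality, the overall affinity is at least $\exp(-m\,\mathbb E\|\hat\theta\|^2/2)$. Inequality (7) gives $m\gamma_G^2\gtrsim L$.

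Using the same $w$ and coupling each observation optimally gives expected Hamming distance at most $m\,\mathbb E\|\hat\theta\|\lesssim m\gamma_G$. Lemma C.1 gives $\epsilon m\gamma_G\gtrsim L$, which completes (b'). ∎
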